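# A Short Convergence Proof for the Stochastic Two-Point Method under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods update a model from function values alone, which is useful when backpropagation is too expensive. The main theorem of Pang and Zhou states that their Stochastic Two-Point method (S2P) finds an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function with $\mathcal O(d/\epsilon^2)$ queries. Their analysis of the dynamic step size uses a perturbation of an ideal step, a third-order expansion, and four separate cases. We replace it with one observation: after rescaling, the dynamic step is a weighted average of the measured slope and $\|\nabla f\|/\sqrt2$. Completing a square then gives a single bound that contains all four cases with their constants and needs no third derivative. We also correct two points in the printed statement and show by examples that corrections are needed. All auxiliary lemmas are proved.

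## 1 Introduction

Fine-tuning a large model by backpropagation can take far more memory than running it. This has renewed interest in methods that use only forward passes [2]. The underlying problem is to minimize a non-convex $f:\mathbb R^d\to\mathbb R$ from its values, and the cost is the number of values needed to reach a small gradient.

Gradient estimator methods move along a random direction by an amount proportional to a finite difference [3]. Direct search methods, such as Stochastic Three Points (STP) [4], compare trial points and keep the best. The S2P method of Pang and Zhou [1] keeps the better of two points $\mathbf x\pm\alpha\mathbf s$. Its dynamic version obtains $\alpha$ by smoothly clipping a finite difference along the same direction $\mathbf s$.

Their main result [1, Theorem 3.11 and Table 1] concerns relaxed smoothness [5], under which the curvature may grow with the gradient. The dynamic step is the difficult part. The curvature depends on the whole gradient, but the algorithm measures only one random component of it, and the step is correlated with that component.

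Our proof handles this correlation as follows. Let $u=|\langle\nabla f,\mathbf s\rangle|$, let $t$ be its finite-difference estimate, let $m=\|\nabla f\|/\sqrt2$, and let $M$ be the local curvature bound. The dynamic step equals $w/(Md)$ for a number $w$ **lying between $t$ and $m$**. The decrease in $f$ is therefore at least
$$
\frac{u^2-(u-w)^2}{2Md}\ \ge\ \frac{u^2-(u-m)^2-(u-t)^2}{2Md}\ =\ \frac{2mu-m^2-(u-t)^2}{2Md}.
$$
The step size has disappeared. Apart from the finite-difference error, the right side is linear in $u$, and $\mathbb Eu\ge m$.

The contributions are these.

- We give one progressive bound for the dynamic step, valid at every gradient norm. It yields the query complexity without dividing the landscape into regimes.
- We remove the third-order assumption, and we cover every dimension.
- We recover all four entries of [1, Table 1]. A missing factor and an unstated scale condition in the printed theorem are corrected in Remark 3.9.

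## 2 Related work

The scheme of bounding $\mathbb E|\langle\nabla f,\mathbf s\rangle|$ from below and telescoping comes from Bergou, Gorbunov and Richtárik [4]. They also study finite-difference step sizes for functions with Lipschitz gradient. For stationary steps we use the same argument as [1, 4] and claim no new idea.

Relaxed smoothness was introduced in [5], and [1] relies on a descent inequality from [6]. We use, and reprove, the sharper form of Vankov et al. [7, Lemmas 2.5 and 2.6]. Smoothly clipped steps with access to the gradient are analyzed in [7, 8]. The sharp Khintchine constant is due to Szarek [12]. The proof we include is that of Latała and Oleszkiewicz [13], in Fourier form (see [14]).

The closest later work is by Chayti et al. [9]. They analyze the two-point comparison under a global form of relaxed smoothness, with noisy values and step sizes fixed before the direction is drawn. Batched gradient estimators under relaxed smoothness are treated in [10, 11]. We know of no analysis of the clipped S2P step other than [1].

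## 3 Stochastic Two-Point Search

We first recall the algorithm, then state the results under general and relaxed smoothness. Norms are Euclidean for vectors and spectral for matrices. The function $f$ is bounded below by $f^\star$. For the iterates $\mathbf x_k$, write
$$
\Delta=f(\mathbf x_0)-f^\star,\qquad G_k=\|\nabla f(\mathbf x_k)\|,\qquad P_k=\mathbb E[f(\mathbf x_k)-f(\mathbf x_{k+1})\mid\mathbf x_k].
$$

**Definition 3.1.** A run of $K\ge1$ iterations is *$\epsilon$-stationary in expectation* if
$$\bar G:=\frac1K\sum_{k=0}^{K-1}\mathbb E G_k\le\epsilon .$$

A uniformly chosen iterate then has expected gradient norm at most $\epsilon$. In particular $\mathbb EG_j\le\epsilon$ for some $j$, which is the criterion used in the proofs of [1].

**Assumption 3.2 (General smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 3.3 (Relaxed smoothness).** The function $f$ is twice differentiable, and $\|\nabla^2f(\mathbf x)\|\le L_0+L_1\|\nabla f(\mathbf x)\|$ for all $\mathbf x$, where $L_0,L_1>0$.

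### 3.1 The S2P algorithm

As in [1], we set $A=B=1.01$ and analyze Rademacher directions.

> **Algorithm 1 (S2P [1]).** For $k=0,\dots,K-1$:
>
> 1. Draw $\mathbf s_k$ uniformly from $\{-1,1\}^d$, independently of the past.
> 2. Choose $\alpha_k$ by one of the following rules, where $\gamma_k=\dfrac{f(\mathbf x_k+\rho\mathbf s_k)-f(\mathbf x_k-\rho\mathbf s_k)}{2\rho}$ and $\rho>0$.
>    - Option 1: $\alpha_k=\alpha_0/\sqrt{Kd}$, for a parameter $\alpha_0>0$.
>    - Option 2: $\alpha_k=|\gamma_k|/(Ld)$.
>    - Option 3: $\alpha_k=\sqrt2/(BL_1\sqrt{dK})$.
>    - Option 4: $\alpha_k=|\gamma_k|\big/\big((AL_0+\sqrt2BL_1|\gamma_k|)d\big)$.
> 3. Let $\mathbf x_{k+1}$ be whichever of $\mathbf x_k\pm\alpha_k\mathbf s_k$ has the smaller value, with a fixed rule for ties.

A run uses at most $4K$ function values. Each iterate takes finitely many values, so all expectations below are finite.

### 3.2 S2P under General Smoothness Assumption

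The only probabilistic facts we need about the directions are the following.

**Lemma 3.4 (Khintchine inequality).** If $\mathbf s$ is uniform on $\{-1,1\}^d$ and $u=|\langle\mathbf g,\mathbf s\rangle|$, then $\mathbb Eu^2=\|\mathbf g\|^2$ and $\mathbb Eu\ge\|\mathbf g\|/\sqrt2$.

The proof is in Appendix A. For completeness we also recover [1, Theorem 3.8], which is not needed for the main result.

**Theorem 3.5 (Query complexity).** Under Assumption 3.2, we have $\bar G\le\epsilon$ in both of the following cases.

- *Option 1:* $K\ge\dfrac{2d}{\epsilon^2}\Big(\dfrac{\Delta}{\alpha_0}+\dfrac{L\alpha_0}2\Big)^2$.
- *Option 2:* $K\ge\dfrac{4Ld\Delta}{\epsilon^2}$, with either $\rho\le\dfrac{\sqrt2\,\epsilon}{Ld}$ throughout or $\rho_k\le\dfrac{\sqrt2\,G_k}{Ld}$ at every iteration.

The proof is in Appendix B.

### 3.3 S2P under Relaxed Smoothness Assumption

Put
$$
a=AL_0,\qquad b=\sqrt2BL_1,\qquad M(G)=AL_0+BL_1G=a+\frac{bG}{\sqrt2}.
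$$
We use two numerical constants:
$$
(\delta,q)=(1/2,\,1)\quad\text{if } d\ge556,\qquad\qquad(\delta,q)=(1/25,\,0.06)\quad\text{if } d<556 .
$$
The second pair only serves to cover small dimensions, which the proof in [1] leaves out.

**Lemma 3.6 (Progressive bound).** Suppose Assumption 3.3 holds and Option 4 is used. Given $\mathbf x_k$, let $\nu\ge0$ satisfy $|\gamma_k-\langle\nabla f(\mathbf x_k),\mathbf s_k\rangle|\le\delta\nu$ for every value of $\mathbf s_k$. Then
$$
P_k\ \ge\ \frac{G_k^2+q\,(G_k^2-\nu^2)}{8d\,M(G_k)} .
$$

The proof is in Appendix C.1.

To control the finite difference, [1] uses a third-order constant $\xi$ such that
$$
|\gamma_k-\langle\nabla f(\mathbf x_k),\mathbf s_k\rangle|\le\xi\rho^2d^{3/2}.\tag{1}
$$
The next theorem can use (1), but does not require it.

**Theorem 3.7 (Query complexity).** Under Assumption 3.3, S2P with Option 3 or 4 is $\epsilon$-stationary in expectation after $\mathcal O(d/\epsilon^2)$ function evaluations. More precisely, for every $d\ge1$, we have $\bar G\le\epsilon$ in both of the following cases.

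- *Option 3:*
$$
K\ge\Big(\sqrt d+\frac{(L_0/L_1+BL_1\Delta)\sqrt d}{\epsilon}+\frac12\Big)^2 .
$$
The term $\frac12$ may be deleted when $K\ge2223$.

- *Option 4:*
$$
K\ge\frac{8d\Delta\,(AL_0+BL_1\epsilon)}{\epsilon^2},
$$
provided that, with $\theta=\epsilon/M(\epsilon)$, either **(i)** $\rho\le\delta\theta/d$, or **(ii)** (1) holds and $\xi\rho^2d^{3/2}\le\delta\theta a$.

The proof is in Appendix C.2.

Table 1 lists the four cases of [1] in our notation, with $T=a/|1-b|$ and $b\ne1$. (At $b=1$ they are vacuous or infinite.) As in [1], each row assumes that its condition holds throughout the run. Theorem 3.7 has no such restriction.

| Row | Condition | Upper bound on $\xi\rho^2d^{3/2}$ | Iterations |
|---|---|---|---|
| 1 | $b<1,\ G_k\ge T$ | $\frac1{2d}$ | $\frac{8d\Delta}{\epsilon}$ |
| 2 | $b<1,\ G_k\le T$ | $\frac{\epsilon}{2d(a+b\epsilon)}$ | $\frac{8ad\Delta}{(1-b)\epsilon^2}$ |
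| 3 | $b>1,\ G_k\le T$ | $\frac{\epsilon}{2d(a+b\epsilon)}$ | $\frac{8ad\Delta(2b-1)}{(b-1)\epsilon^2}$ |
| 4 | $b>1,\ G_k\ge T$ | $\frac{\epsilon}{2d(a+b\epsilon)}$ | $\frac{8d(2b-1)(b-1)(\Delta-\epsilon)}{a}$ |

*Table 1. The cases of [1, Table 1]. The conclusion is $\bar G\le\epsilon$ in rows 1–3 and $\mathbb Ef(\mathbf x_K)-f^\star\le\epsilon$ in row 4.*

**Corollary 3.8.** Suppose Assumption 3.3 and (1) hold, and $2\delta ad\ge1$. Then all four rows of Table 1 hold for Option 4.

The proof is in Appendix C.3. For $d\ge556$, the scale condition reads $AL_0d\ge1$.

**Remark 3.9 (Two corrections to the printed statement).**

*The stationary bound.* The bound printed in [1] has $AL_0$ where ours has $L_0/L_1=AL_0/(BL_1)$. The factor $1/(BL_1)$ is present in [1, Appendix C.2] and is lost in the last step. Our bound implies the printed one when $BL_1\ge1$ and $K\ge2223$, but the printed one is false in general.

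Take $f(\mathbf x)=\|\mathbf x\|^2/2$, $\mathbf x_0=\mathbf e_1$, $L_0=1$ and $\epsilon=1/2$. Any fixed $K\ge17d$ meets the printed bound for all $L_1\le1$. Choose $L_1$ so small that the step $\alpha$ is at least $2$. The first coordinate of every iterate lies in $1+\alpha\mathbb Z$, so $G_k\ge1$ for all $k$.

*The range of $\rho$.* The proof in [1] bounds the slope of $t\mapsto t/(a+bt)$ by $d$, which amounts to assuming $ad\ge1$. Table 1 fails without some condition of this kind.

Take $f(\mathbf x)=\lambda\sin x_1$, $\mathbf x_0=\mathbf 0$, $L_0=\xi=\lambda$, $L_1=1/2$ and $\epsilon=\lambda/2$. Row 2 applies, and it permits $\rho=\pi$ when $\lambda$ is small. Then $\gamma_k=0$, the method never moves, and $G_k=2\epsilon$. Conditions (i) and (ii) of Theorem 3.7 need no scale assumption.

**Remark 3.10 (Comparison with the original proof).** The proof in [1] justifies $A=B=1.01$ through $A=1+e^c-(e^c-1)/c\ge1+c/2$, where $c/L_1$ bounds the step length. This forces $c\le0.02$, hence $K>4900$ for Option 3 and $d>1200$ for Option 4. Our thresholds $2223$ and $556$ therefore include its entire range.

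That proof also replaces $\|\nabla f\|$ by $\sqrt2|\langle\nabla f,\mathbf s\rangle|$ in an upper bound. The required inequality holds on average but can fail for an individual $\mathbf s$, and the step depends on $\mathbf s$. We apply Lemma 3.4 only after the step size has been eliminated.

## 4 Conclusion

The clipped S2P step lies between the step suggested by the measured slope and a step that does not depend on the direction. This fact, one completed square, and Jensen's inequality give its query complexity under relaxed smoothness.

**Limitation.** Like the proofs in [1], ours concern exact function values and Rademacher directions, and they do not cover the practical variant VS2P. For small sizes, outside the range of the original proof, our constants are slightly weaker. When $K<2223$, Option 3 has the additional $\frac12$. When $d<556$, Option 4 keeps its iteration bound but needs a smaller $\rho$.

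## Appendix A. Technical lemmas

The three lemmas in this appendix are known. Their proofs are included to keep the argument self-contained.

**Lemma A.1 (Descent inequality; cf. [7]).** Suppose Assumption 3.3 holds, $BL_1\|\mathbf y\|\le R<3$, and $\kappa\ge1/(B-R/3)$. Then
$$
|f(\mathbf x+\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y\rangle|\le\frac H2\|\mathbf y\|^2\tag{2}
$$
with $H=\kappa M(\|\nabla f(\mathbf x)\|)$. Under Assumption 3.2, (2) holds for all $\mathbf y$ with $H=L$.

*Proof.* Let $z=L_1\|\mathbf y\|$ and $\ell(\tau)=L_0+L_1\|\nabla f(\mathbf x+\tau\mathbf y)\|$. By Assumption 3.3, $\ell$ is Lipschitz on $[0,1]$ and $\ell'\le z\ell$ almost everywhere. Hence $\ell(\tau)\le\ell(0)e^{z\tau}$. By Taylor's formula, the left side of (2) is at most
$$
\ell(0)\|\mathbf y\|^2\int_0^1(1-\tau)e^{z\tau}\,d\tau=\ell(0)\|\mathbf y\|^2\sum_{j\ge0}\frac{z^j}{(j+2)!}\le\frac{\ell(0)\|\mathbf y\|^2}{2(1-z/3)},
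$$
since $(j+2)!\ge2\cdot3^j$. Now use $B\ell(0)=M(\|\nabla f(\mathbf x)\|)$ and $Bz\le R$. Under Assumption 3.2, the left side of (2) is at most $\int_0^1L\tau\|\mathbf y\|^2d\tau$. ∎

**Proof of Lemma 3.4** (after [13]). Expanding the square gives $\mathbb Eu^2=\|\mathbf g\|^2$. Let $\mathbf s^{(i)}$ be $\mathbf s$ with coordinate $i$ flipped, and define
$$\mathcal Lu(\mathbf s)=\tfrac12\sum_{i=1}^d\big(u(\mathbf s)-u(\mathbf s^{(i)})\big).$$
Since $\sum_i\mathbf s^{(i)}=(d-2)\mathbf s$, the triangle inequality gives $\mathcal Lu\le u$. The monomials $\prod_{i\in S}s_i$ form an orthonormal eigenbasis of $\mathcal L$, with eigenvalues $|S|$. The function $u$ is even, so it has no component with $|S|=1$. Therefore
$$
2\big(\mathbb Eu^2-(\mathbb Eu)^2\big)\le\mathbb E[u\,\mathcal Lu]\le\mathbb Eu^2,
$$
which gives $(\mathbb Eu)^2\ge\|\mathbf g\|^2/2$. ∎

**Lemma A.2 (Averaging).** If $\Psi$ is convex on $[0,\infty)$ and $P_k\ge\Psi(G_k)$ for all $k<K$, then $\Psi(\bar G)\le\Delta/K$.

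*Proof.* Jensen's inequality and telescoping give
$$K\Psi(\bar G)\le\sum_{k<K}\mathbb EP_k=f(\mathbf x_0)-\mathbb Ef(\mathbf x_K)\le\Delta.\qquad∎$$

**Notation for one iteration.** Condition on $\mathbf x_k$, and write $G=G_k$, $u=|\langle\nabla f(\mathbf x_k),\mathbf s_k\rangle|$ and $t=|\gamma_k|$. Recall that $\|\mathbf s_k\|^2=d$.

If (2) holds for $\mathbf y=\pm\alpha_k\mathbf s_k$, then choosing the better sign gives
$$
f(\mathbf x_k)-f(\mathbf x_{k+1})\ \ge\ \alpha_ku-\frac{Hd\alpha_k^2}2\ =\ \frac{u^2-(u-Hd\alpha_k)^2}{2Hd}.\tag{3}
$$
If (2) holds for $\mathbf y=\pm\rho\mathbf s_k$, then subtracting the two expansions gives
$$
|\gamma_k-\langle\nabla f(\mathbf x_k),\mathbf s_k\rangle|\le H\rho d/2.\tag{4}
$$
Both statements hold for each value of $\mathbf s_k$. The left side of (4) is always at least $|t-u|$.

## Appendix B. Convergence analysis under the general smoothness assumption

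**Proof of Theorem 3.5.** Take $H=L$.

*Option 1.* With $\alpha=\alpha_0/\sqrt{Kd}$, (3) and Lemma 3.4 give $P_k\ge\alpha G/\sqrt2-Ld\alpha^2/2$. By Lemma A.2,
$$\bar G\le\sqrt{2d/K}\,(\Delta/\alpha_0+L\alpha_0/2)\le\epsilon .$$

*Option 2.* Here $Ld\alpha_k=t$, so (3) and (4) give $P_k\ge\big(G^2-(L\rho d/2)^2\big)/(2Ld)$. By Lemma A.2, the first choice of $\rho$ gives $\bar G^2\le\epsilon^2/2+2Ld\Delta/K$, and the second gives $\bar G^2\le4Ld\Delta/K$. Both bounds are at most $\epsilon^2$. ∎

## Appendix C. Convergence analysis under the relaxed smoothness assumption

### C.1 Progressive bound of S2P

**Proof of Lemma 3.6.** Put $m=G/\sqrt2$ and $M=M(G)=a+bm$. Since $\alpha_k\le1/(bd)$, we have $BL_1\|\alpha_k\mathbf s_k\|\le1/\sqrt{2d}$. Lemma A.1 with $R=1/\sqrt{2d}$ shows that (3) holds with $H=\kappa M$, where we take $\kappa=1$ if $d\ge556$ and $\kappa=1.3$ otherwise.

The rescaled step
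$$
w:=Md\alpha_k=\frac{(a+bm)\,t}{a+bt}=\frac{a}{a+bt}\,t+\frac{bt}{a+bt}\,m
$$
lies between $t$ and $m$. Hence $(u-\kappa w)^2\le(u-\kappa t)^2+(u-\kappa m)^2$, and (3) gives
$$
2\kappa Md\,\big(f(\mathbf x_k)-f(\mathbf x_{k+1})\big)\ \ge\ 2\kappa mu-\kappa^2m^2-(u-\kappa t)^2 .
$$
We have $|u-\kappa t|\le(\kappa-1)u+\kappa\delta\nu$. By Lemma 3.4, $\mathbb Eu^2=G^2$ and $m\le\mathbb Eu\le G$. Taking expectations and multiplying by $4/\kappa$ yields
$$
8Md\,P_k\ \ge\ (4-2\kappa)G^2-\frac4\kappa\big((\kappa-1)G+\kappa\delta\nu\big)^2 .
$$
For $(\kappa,\delta)=(1,1/2)$, the right side is $2G^2-\nu^2$, as claimed. For $(\kappa,\delta)=(1.3,1/25)$, it is
$$
1.4\,G^2-\tfrac4{1.3}(0.3\,G+0.052\,\nu)^2\ \ge\ 1.06\,G^2-0.06\,\nu^2,
$$
by $2G\nu\le G^2+\nu^2$. ∎

### C.2 Query complexity of S2P

**Proof of Theorem 3.7.**

*Option 3 (stationary step size).* Here $BL_1\|\alpha_k\mathbf s_k\|=\sqrt{2/K}$. Lemma A.1 applies with $\kappa=\sqrt K/(\sqrt K-\frac12)$ for every $K\ge1$, and with $\kappa=1$ if $K\ge2223$. By (3) and Lemma 3.4,
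$$
P_k\ \ge\ \frac{\alpha_kG}{\sqrt2}-\frac{\kappa M(G)d\alpha_k^2}2\ =\ \frac{(\sqrt{K/d}-\kappa)\,G-\kappa L_0/L_1}{BL_1K}.
$$
Apply Lemma A.2 and divide by $\kappa\ge1$:
$$
\Big(\frac{\sqrt K}{\kappa\sqrt d}-1\Big)\bar G\ \le\ \frac{L_0}{L_1}+BL_1\Delta .
$$
The hypothesis on $K$ says that the bracket is at least $(L_0/L_1+BL_1\Delta)/\epsilon$. Thus $\bar G\le\epsilon$.

*Option 4 (dynamic step size).* We first check that Lemma 3.6 applies with $\nu=\theta M(G)$. In case (ii), this follows from $a\le M(G)$. In case (i), $BL_1\theta\le1$ gives $BL_1\|\rho\mathbf s_k\|\le1$. So Lemma A.1 applies with $\kappa=2$, and (4) bounds the error by $M(G)\rho d\le\delta\theta M(G)$.

Consequently $P_k\ge\Psi(G_k)$, where
$$
8d\,\Psi(G)=\frac{G^2}{M(G)}+q\Big(\frac{G^2}{M(G)}-\theta^2M(G)\Big).
$$
The function $\Psi$ is convex, because $M$ is affine and $G^2/M(G)$ has second derivative $2a^2/M(G)^3>0$. Lemma A.2 and the hypothesis on $K$ give
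$$8d\,\Psi(\bar G)\le 8d\Delta/K\le\theta\epsilon .$$
Suppose $\bar G>\epsilon$. Since $G/M(G)$ is increasing, $\bar G/M(\bar G)\ge\theta$. The term multiplying $q$ is then nonnegative, so $8d\,\Psi(\bar G)\ge\theta\bar G>\theta\epsilon$. This contradiction shows that $\bar G\le\epsilon$. ∎

### C.3 The entries of Table 1

**Proof of Corollary 3.8.** Let $\eta=\xi\rho^2d^{3/2}$. We use $M(G)\le a+bG$ and $1/(2d)\le\delta a$.

*Rows 2 and 3.* If $\epsilon\ge T$, there is nothing to prove. Otherwise $M(\epsilon)\le a+bT$, which equals $a/(1-b)$ in row 2 and $a(2b-1)/(b-1)$ in row 3. Also $\eta\le\theta/(2d)\le\delta\theta a$. So Theorem 3.7 applies with condition (ii).

*Rows 1 and 4.* We have $\eta\le\delta a\le\delta T$ in row 1, and $\eta\le\delta a/b\le\delta T$ in row 4. Since $T\le G_k$, Lemma 3.6 applies with $\nu=G_k$ and gives
$$P_k\ge\frac{G_k^2}{8d(a+bG_k)}.$$
In row 1, $a+bG_k\le G_k$, so $P_k\ge G_k/(8d)$, and Lemma A.2 gives $\bar G\le8d\Delta/K\le\epsilon$. In row 4,
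$$P_k\ge\frac{T^2}{8d(a+bT)}=\frac{a}{8d(b-1)(2b-1)},$$
and summing over $k<K$ gives $\mathbb Ef(\mathbf x_K)-f^\star\le\epsilon$. ∎
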